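# Buffer Bounds for Exact Filtering in Timed and Untimed Pattern Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *filter*, in the sense of Waga and Hasuo, holds each event of a stream in a buffer of size $N$ and then passes or masks it. We call it *exact* if it passes precisely the events that lie in a factor accepted by a pattern automaton. We ask when an exact filter exists and how large its buffer must be, placing no limit on its other memory. For one-clock timed patterns, existence is decidable but hyper-Ackermann-complete, even if the pattern is deterministic. The buffer is nevertheless much smaller than this suggests. If any buffer suffices, then a doubly exponential one does, and doubly exponential size can be necessary. If the one-clock pattern is deterministic, the bound is polynomial in its number of states and its largest constant. For two-clock patterns, even deterministic ones, existence is $\Sigma^0_2$-complete and the buffer has no computable bound. We also give tight orders of growth for untimed patterns.

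## I. Introduction

### A. Masking Filters and Their Buffers

In remote monitoring, a sensor sends a stream of events over a narrow channel to a processor that searches it for matches of a pattern. Waga and Hasuo [1] proposed to mask irrelevant events at the sensor. Their filter is a Moore machine with a buffer of size $N$, and it must decide on an event when that event leaves the buffer.

Their filters are *sound*: they never mask an event that belongs to a match. *Completeness*, meaning that all other events are masked, is proved in [1] for untimed patterns with a finite language. In general, precision is lost for two reasons. The pattern is overapproximated, and the buffer may be too short to show whether a partial match will succeed. The second obstacle applies to every filter, however it is constructed.

**Example I.1.** The pattern $\mathtt{abb}^*$ has arbitrarily long matches, yet it has a sound and complete filter with $N=2$. The pattern $\mathtt{aa}^*\mathtt b$ has none for any $N$, since an $\mathtt a$ can wait arbitrarily long for its $\mathtt b$.

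**Example I.2.** Among the timed benchmarks of [1], GEAR needs only $N=2$. No buffer suffices for TORQUE: a *low* event remains undecided while any number of *high* events arrive within one second.

### B. The Buffer Size of a Pattern

Let $\mathrm{buf}(\mathcal A)$ be the least buffer size of a sound and complete filter for $\mathcal A$, or $\infty$ if there is none. We study how large this number can be when it is finite, and how hard it is to decide finiteness. In the following summary, $n$ is the number of states and the largest clock constant is a fixed $M\ge1$.

| Pattern | Largest finite $\mathrm{buf}$ | Deciding $\mathrm{buf}<\infty$ |
|---|---|---|
| DFA | $\Theta(n^2)$ | PSPACE-complete |
| NFA | $2^{\Theta(n)}$ | PSPACE-complete |
| one clock, deterministic | $\Omega(n^2)$ and $O(n^5)$ | hyper-Ackermann-complete |
| one clock, nondeterministic | $2^{2^{\Theta(n)}}$ | hyper-Ackermann-complete |
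| two clocks, deterministic or not | no computable bound | $\Sigma^0_2$-complete |

### C. Contribution

The main results are the three timed rows.

- We bound the buffer of one-clock patterns (Thm. IV.2). The number of simultaneous partial matches with different clock values is unbounded, so one cannot simply count sets of configurations. The key is a sparsity lemma: if some buffer suffices, then only boundedly many events per time unit can arrive while an event is undecided.
- We give a doubly exponential lower bound over a fixed alphabet (Thm. IV.5).
- We show that $\mathrm{buf}$ is computable for one-clock patterns, although distinguishing the value $1$ from $\infty$ is hyper-Ackermann-hard for deterministic ones (Thm. IV.6).
- We show that a second clock destroys both the bounds and decidability (Thm. V.2).

### D. Buffer Size vs. State Space

The filters of [1] have finitely many states. We allow arbitrary state sets, so a filter may store timestamps, and our existence problem concerns filters of this general kind. The upper bounds also apply to finite-state filters: any exact filter can have its buffer reduced to $\mathrm{buf}(\mathcal A)$ without adding states (Prop. III.3).

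As in the timed soundness theorem of [1], a match is a factor of the input whose clocks start at the preceding event. We do not treat matches with arbitrary real endpoints.

### E. Organization

Notation and cited results are in §II. We formulate the problem and treat untimed patterns in §III. One clock is treated in §IV and two clocks in §V. Earlier work is discussed in §VI. The proofs are in the appendix.

## II. Preliminaries

A *timed word* is a finite sequence $w=(a_1,d_1)\cdots(a_\ell,d_\ell)$ of *events*, with letters $a_i\in\Sigma$ and real dwell times $d_i>0$. Event $i$ occurs at time $\tau_i=d_1+\dots+d_i$. The factor consisting of events $i,\dots,j$ is written $w[i,j]$. In the notation of [1] it is $w(i,j)-\tau_{i-1}$.

A *timed automaton* (TA) [2] has one initial state, clocks that start at $0$, and no silent transitions. Its guards are conjunctions of comparisons of clocks with natural numbers. It is *deterministic* if at most one transition is enabled for each state, letter and clock valuation. NFAs and DFAs are TAs without clocks. A *configuration* is a state together with a clock valuation. It is *live* if some timed word, possibly empty, leads from it to an accepting state.

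The *thread* started at event $i$ is the execution of the pattern on $w[i,|w|]$. In our constructions, $\top$ is an accepting state with a self-loop on every letter. A thread *requires* a condition if it moves to $\top$ when the condition fails. It *dies* at an event if it has no transition on that event.

We use two known facts.

**Fact II.1** ([3], [4], [5]). Universality and language inclusion for one-clock TAs over finite words are complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$. This class is closed under elementary reductions.

Whether dwell time $0$ is allowed does not matter here. The upper bound holds for emptiness of one-clock alternating TAs, which can also check that dwell times are positive. For the lower bound, a group of simultaneous events can be replaced by one letter naming its effect on states and resets in each clock region. A dummy first event handles time $0$. This reduction is elementary.

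A *tiling system* $\mathcal T$ consists of a finite set $\Theta$ of tiles, horizontal and vertical adjacency relations $H$ and $V$, and a set of permitted tiles for each of the four borders. Let $W(\mathcal T)$ be the set of widths of its nonempty valid rectangles.

**Fact II.2.** From a deterministic Turing machine one can compute $\mathcal T$ such that $W(\mathcal T)$ is the set of lengths, all at least $2$, of the words encoding its halting computations.

Indeed, these words form a context-sensitive language. Every such language is effectively a letter-to-letter image of the set of top rows of a tiling system [7].

## III. Exact Filtering I: Untimed

### A. Problem Formulation

This subsection applies to every TA $\mathcal A$.

**Definition III.1** (exact filter). Position $k$ of $w$ is *covered* if $w[i,j]\in L(\mathcal A)$ for some $i\le k\le j$.

A *filter with buffer size $N\ge1$* is a Moore machine, possibly with infinitely many states, that reads $w\bot^N$ and outputs $\mathsf{mask}^N b_1\cdots b_{|w|}$. Here $\bot$ is a padding symbol and $b_k\in\{\mathsf{pass},\mathsf{mask}\}$. As in [1], $b_k$ is the output of the state reached after $k+N-1$ inputs.

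The filter is *exact* if, for all $w$ and $k$, we have $b_k=\mathsf{pass}$ precisely when $k$ is covered. The least buffer size of an exact filter, or $\infty$, is $\mathrm{buf}(\mathcal A)$.

**Definition III.2** (pending pair). A pair $(w,k)$ with $1\le k\le|w|$ is *pending* if $k$ is not covered in $w$ but is covered in some extension of $w$. Its *age* is $|w|-k+1$.

**Proposition III.3.** *The number $\mathrm{buf}(\mathcal A)$ is one plus the supremum of the ages of pending pairs, where $\sup\emptyset=0$. Every exact filter can be turned into one with buffer size $\mathrm{buf}(\mathcal A)$ by changing only its output function.*

Given $(w,k)$ and $j\ge k$, let $P_j$ be the finite set of configurations reached after event $j$ by threads started at or before $k$. Then $P_{j+1}$ is the set of successors of $P_j$. The pair is pending precisely when none of $P_k,\dots,P_{|w|}$ contains an accepting configuration and $P_{|w|}$ contains a live one.

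### B. Buffer Size of Untimed Patterns

**Theorem III.4** (untimed patterns).

1. *If an NFA with $n$ states has finite $\mathrm{buf}$, then $\mathrm{buf}\le2^n+1$. For a DFA the bound is $n^2+1$.*
2. *For each $h\ge1$, there is a DFA with $3h+3$ states and $\mathrm{buf}=h(h+1)+1$, and an NFA with $O(h)$ states and $2^h\le\mathrm{buf}<\infty$.*
3. *Finiteness of $\mathrm{buf}$ is PSPACE-complete for both NFAs and DFAs.*

The NFA bound is a routine subset argument. For a DFA, too, the filter has to follow a set of states, so the quadratic bound needs another idea. Consider the most recently started live thread. Deleting the input before its start makes it the only live thread. If the buffer is finite, this thread cannot loop without accepting. Hence the threads must disappear one after another.

## IV. Exact Filtering II: One Clock

### A. Upper Bounds

Let $\mathcal A$ be a one-clock TA with $n$ states and positive constants $c_1<\dots<c_m$. Put $c_0=0$, $c_{m+1}=\infty$ and $M=c_m$. Define

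$$r=n(m+1),\qquad K=\begin{cases}r^2&\text{if $\mathcal A$ is deterministic,}\\2^r&\text{otherwise,}\end{cases}\qquad B=(M+1)(r+1)K.$$

**Lemma IV.1** (sparsity). *Suppose that $\mathrm{buf}(\mathcal A)<\infty$ and $(w,k)$ is pending. If $k\le p\le q\le|w|$ and $\tau_q-\tau_p<1$, then $q-p+1\le(r+1)K$.*

The proof has two ingredients.

*(Bursts)* While no clock value reaches a new constant, the automaton behaves like an untimed one with $r$ states. A pending pair therefore cannot survive $K$ events in very quick succession.

*(Representatives)* During one time unit, arbitrarily many threads may reach a constant, at arbitrarily many different moments. However, a thread can be represented by one in the same state that reaches the same constant later. This leaves only $r$ relevant moments. The events between two of them can be replayed as a burst.

**Theorem IV.2** (one-clock bounds). *If $\mathrm{buf}(\mathcal A)<\infty$, then*
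$$\mathrm{buf}(\mathcal A)\le 1+B+2^n\bigl(2^{n+1}(M+1)\bigr)^B.$$
*If moreover $\mathcal A$ is deterministic, then*
$$\mathrm{buf}(\mathcal A)\le(rn+1)(B+1)=O\bigl((M+1)\,n\,r^4\bigr).$$

The first bound is doubly exponential in the size of $\mathcal A$, even with constants in binary. It has a consequence that does not mention filters.

**Corollary IV.3.** *Suppose that a one-clock TA accepts a prefix of every timed word with sufficiently many events. Then a number of events doubly exponential in its size is sufficient.*

### B. Construction of a Pattern with a Large Buffer

We describe a counter with $2^h$ bits. Each bit carries an $h$-bit address, and the clock compares successive counter values.

**Definition IV.4** (counter words). Let $D=\{[b,\kappa]\mid b,\kappa\in\{0,1\}\}$ be a set of *data letters*, each with a bit $b$ and a carry $\kappa$. A *block* consists of $h$ address bits, least significant first, followed by a data letter. Blocks are grouped into *rows* of $2^h$. A timed word belongs to $C_h$ if it satisfies the following conditions.

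- (C1) Its letters form a prefix of a word in $0^hD(\{0,1\}^hD)^*$.
- (C2) Two address bits at distance $h+1$ differ precisely when all bits before the first one in its block are $1$. Thus addresses increase modulo $2^h$.
- (C3) All data bits of the first row are $0$. The first carry of each row is $1$. Within a row, the data letter after $[b,\kappa]$ has carry $b\wedge\kappa$. The letter $[1,1]$ never has address $1^h$.
- (C4) The first data events of consecutive rows are exactly one time unit apart.
- (C5) If $[b,\kappa]$ occurs at time $t$ and some event occurs at time $t+1$ or later, then a data letter with bit $b\oplus\kappa$ occurs at time $t+1$.

Our pattern matches a fresh letter $\triangleright$ followed by any word outside $C_h$.

**Theorem IV.5** (lower bound). *For each $h\ge1$, this pattern is accepted by a one-clock TA $\mathcal A_h$ with $O(h)$ states, seven letters and largest constant $1$. It satisfies $2^{2^h}\le\mathrm{buf}(\mathcal A_h)<\infty$.*

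### C. Existence of an Exact Filter

**Theorem IV.6** (complexity). *For one-clock TAs, $\mathrm{buf}$ is computable and its finiteness is $\mathbf F_{\omega^\omega}$-complete. Hardness already holds for deterministic one-clock TAs with $\mathrm{buf}\in\{1,\infty\}$.*

Theorems IV.2 and IV.6 concern different parts of the input. The first bounds how long an event can stay undecided. The hardness in the second comes from the prefix needed to produce an undecided event at all. Determinism does not help there, because threads started at different positions can jointly simulate a nondeterministic automaton.

## V. Exact Filtering III: Two Clocks

With two clocks, a thread can remember a time interval and forbid events inside it. Many such threads can together prescribe every event of a time unit. They must be started in the right order, since deleting a prefix of the input must not leave a thread whose interval is preceded by an unguarded one.

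**Definition V.1** (the pattern $\mathcal A_{\mathcal T}$). Let $\mathcal T$ be a tiling system. The alphabet is $\Theta\cup\{\#,\triangleright,\langle,\rangle,\bullet\}$. Put $V'=V\cup\{(\#,\#),(\#,\triangleright)\}$.

Let $R$ be the regular set of words $\#z_1\cdots\#z_h\triangleright$, with $h\ge1$ and $z_i\in\Theta^+$, whose rows $z_i$ satisfy $H$ and the four border conditions. The rows may have different lengths.

The automaton has clocks $x$ and $y$, and two kinds of threads.

*(Checkers)* A checker starts on a letter $\theta\in\Theta\cup\{\#\}$.

1. It resets $x$ at its first event and $y$ at its second.
2. At subsequent events with $x<1$, it waits. If $\theta=\#$, it requires these events to carry neither $\#$ nor $\triangleright$. If $\theta\in\Theta$, it dies on $\triangleright$.
3. At the first subsequent event with $x\ge1$, with letter $\theta'$, it requires $x=1$ and $(\theta,\theta')\in V'$.
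4. If $\theta'=\triangleright$, it dies there. Otherwise it requires $y=1$ at the next event and dies there.

*(Sentries)* A sentry starts on $\langle$ and resets both clocks.

1. It requires its letters, through the first $\triangleright$, to form a word of $\langle\,\rangle\,(\langle\,\rangle+\bullet)^*R$.
2. At its second event it requires $x<1$ and resets $y$. At each later event it requires $x\le1$ and $y\le1$, and resets every clock that equals $1$.
3. It requires the first of these later events with $x=1$ to carry $\rangle$ or $\#$.
4. It *fires* at the first event with $x=1$ at or after its $\triangleright$. At the next event it requires $y=1$ and dies.

All states are accepting, except the initial state and the sentry states entered on or after $\triangleright$. The automaton is deterministic and uses only the constant $1$.

**Theorem V.2** (two clocks). *Suppose that $1\notin W(\mathcal T)$. Then $\mathrm{buf}(\mathcal A_{\mathcal T})=1$ if $W(\mathcal T)$ is empty, and otherwise*
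$$\mathrm{buf}(\mathcal A_{\mathcal T})=\sup W(\mathcal T)+2.$$
*Finiteness of $\mathrm{buf}$ is $\Sigma^0_2$-complete, both for deterministic two-clock TAs and for all TAs. No computable function of the size of a deterministic two-clock TA bounds $\mathrm{buf}$ whenever it is finite.*

## VI. Related Work

The filtering model is due to Waga and Hasuo [1]. Their completeness theorem gives a sufficient condition for an exact untimed filter. We are not aware of earlier bounds or decision results for $\mathrm{buf}$ in the timed setting.

Output delay has been studied for other untimed streaming tasks, including parsing [11] and tokenization [12], [13]. The lookback parameter of [13] bounds the distance between successive accepted prefixes of a word. It resembles our age, but concerns one starting position rather than overlapping matches. Grosen et al. [10] study step-bounded monitorability of timed properties. They ask whether a verdict is possible within a given number of events, whereas we need a decision along every continuation.

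The closest result in spirit is due to Bouyer et al. [8]. They use pumping to show that termination of channel machines with insertion errors is primitive recursive, although reachability is not. Their bounds are nonelementary in general and elementary for a fixed number of channels. Safety MTL over time-divergent words is Ackermann-complete [9]. Corollary IV.3 gives a much smaller bound because its hypothesis also covers words that crowd many events into a short time.

Several of our tools are borrowed. The signatures in the proof of Thm. IV.2 are the region words of Ouaknine and Worrell [3]. Lasota and Walukiewicz [4] pump letters in stretches where a single clock gives no information, in order to prove an inexpressibility result. Lemma IV.1 adds that boundedly many stretches suffice, however many threads are present. Copying data at distance one time unit goes back to [2]. Addressed counters follow the yardstick technique of [14], and our PSPACE-hardness proof adapts [6].

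## VII. Conclusions and Future Work

A one-clock pattern needs either an unbounded buffer or at most a doubly exponential one, and deciding which case holds is hyper-Ackermann-complete. With two clocks, neither a computable bound nor a decision procedure exists.

The exponent for deterministic one-clock patterns with fixed constants remains between $2$ and $5$. It would also be useful to measure the wait in time units rather than events, and to treat inputs with a prescribed maximum event rate. Our burst argument does not apply to such inputs.

## Appendix: Omitted Proofs

We often use the following observation. If $(w,k)$ is pending, then no thread started at or before $k$ reaches $\top$ on $w$, since it would stay there and cover $k$.

### A. Proof of Prop. III.3

Suppose that $(w,k)$ is pending with age at least $N$. A filter with buffer size $N$ produces the same $b_k$ on $w$ and on all its extensions, so it is not exact.

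Conversely, suppose that all ages are below $N$. Then $k$ is covered in $w$ precisely when it is covered in $w[1,\min(|w|,k+N-1)]$. A machine that stores its input can output this information in time.

Finally, take an exact filter with buffer size $N$, transition function $\Delta$ and output function $\Lambda$. Let $N_0=\mathrm{buf}(\mathcal A)$ and put $\Lambda'(q)=\Lambda(\Delta(q,\bot^{N-N_0}))$. The first $N_0$ outputs of the new machine are $\mathsf{mask}$. Its decision on position $k$ is the old machine's decision on $k$ for the input $w[1,\min(|w|,k+N_0-1)]$. This is correct by the preceding paragraph. ∎

### B. Proof of Lemma IV.1

A configuration $(s,x)$ has *level* $l$ if $c_l\le x<c_{l+1}$. Its *type* is $(s,l)$, so there are $r$ types.

Define an NFA $\mathcal A^\circ$ on types. Each transition of $\mathcal A$ from $s$ to $s'$ whose guard holds on $(c_l,c_{l+1})$ gives a transition from $(s,l)$ with the same letter. Its target is $(s',0)$ if the clock is reset, and $(s',l)$ otherwise. If $\mathcal A$ is deterministic, so is $\mathcal A^\circ$.

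A timed word is a *burst* for a finite set $P$ of configurations if its duration is less than $c_1$, and less than $c_{l+1}-x$ for every $(s,x)\in P$ of level $l$. Every sequence of letters can be timed so as to be a burst for $P$.

**Lemma A.1.**

1. *If two configurations have the same type, each step of one can be matched by a step of the other, possibly with a different dwell time, so that the results have the same type. In particular, liveness depends only on the type.*
2. *On a burst for $P$, the runs of $\mathcal A$ from $\gamma\in P$ correspond, by taking types, to the runs of $\mathcal A^\circ$ from the type of $\gamma$.*

*Proof.* Let $x,x'$ have level $l$, and consider a step from $x$ with dwell time $d$. If $x+d<c_{l+1}$, choose $d'>0$ with $x'+d'<c_{l+1}$. Both values then lie in $(c_l,c_{l+1})$, where guards are constant. Otherwise choose $d'=x+d-x'>0$. This proves (1).

During a burst, guards are evaluated in $(c_l,c_{l+1})$ up to the first reset, and in $(0,c_1)$ afterwards. This proves (2). ∎

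For the rest of this subsection, assume that $\mathrm{buf}(\mathcal A)<\infty$.

**Lemma A.2.** *Let $\mathcal A$ be deterministic, let $(w,k)$ be pending, and let $k\le j\le|w|-r$. Then some live configuration of $P_j$ has no live successor under $w[j+1,j+r]$.*

*Proof.* Take the largest $i\le k$ whose thread is live after event $j$, and let $\gamma$ be its configuration there. Suppose the thread is still live after event $j+r$. Its configurations after events $j,\dots,j+r$ are live and nonaccepting, and two of them have the same type. By Lemma A.1(1), there are arbitrarily long words $v$ along which the run from $\gamma$ stays live and nonaccepting.

Consider the pair $(w[i,j]\,v,\ k-i+1)$. The relevant threads are those originally started at $i,\dots,k$. None accepts at the original positions $k,\dots,j$, and only the first is live afterwards. So this pair is pending. Its age is unbounded, a contradiction. ∎

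**Lemma A.3.** *Let $k\le|u|$, let $(uv,k)$ be pending, and let $v$ be a burst for $P_{|u|}$. Then $|v|<K$.*

*Proof.* Along $v$, the sets of types evolve by the subset construction of $\mathcal A^\circ$. If $|v|\ge2^r$, a set repeats. Repeat the letters between its two occurrences any number of times, and time the result as a burst. By Lemma A.1 this gives pending pairs of unbounded age. Hence $|v|<2^r$.

Now let $\mathcal A$ be deterministic. Along $v$, each type has at most one successor, and a type that is not live has no live successor. By Lemma A.2, the number of live types present decreases strictly every $r$ steps. It starts at most $r$ and stays positive, so $|v|<r^2$. ∎

*Proof of Lemma IV.1.* Define the *deadline* of a configuration $(s,x)\in P_j$ of level $l$ to be $\tau_j+c_{l+1}-x$. It exceeds $\tau_j$ and may be infinite.

Consider a run from $\gamma_p\in P_p$ to $\gamma_i\in P_i$, where $p\le i\le q$. One of the following holds.

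- (a) The run has no reset, and $\tau_i$ is before the deadline of $\gamma_p$. Then $\gamma_i$ has the same deadline as $\gamma_p$.
- (b) The deadline of $\gamma_i$ exceeds $\tau_q$.

Indeed, if (a) fails, then at some time after $\tau_p$ the clock equalled the lower endpoint of the level of $\gamma_i$. Consecutive constants differ by at least $1$, so the deadline of $\gamma_i$ exceeds $\tau_p+1>\tau_q$.

Since $(w,k)$ is pending, we can fix a run $\rho_p,\dots,\rho_q$ of live configurations with $\rho_j\in P_j$. Call the following times *critical*:

- the deadline of $\rho_p$;
- for each type occurring in $P_p$, the latest deadline of a configuration of that type in $P_p$.

Deadlines at level $m$ are infinite, so at most $nm+1\le r$ critical times are finite. Group the indices $j\in[p,q]$ by the number of critical times that are at most $\tau_j$. This gives at most $r+1$ intervals of indices. Let $[i,j]$ be one of them, so that no critical time lies in $(\tau_i,\tau_j]$. It suffices to prove $j-i<K$.

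Call a configuration in $P_i$ *steady* if its deadline exceeds $\tau_j$. The configuration $\rho_i$ is steady. This is immediate in case (b), and in case (a) its deadline is critical and exceeds $\tau_i$.

We claim that every type occurring in $P_i$ has a steady representative. Take $\gamma_i\in P_i$ and a run to it from some $\gamma_p\in P_p$. In case (b), $\gamma_i$ is steady. In case (a), let $\gamma'_p\in P_p$ have the type of $\gamma_p$ and the latest possible deadline. The word $w[p+1,i]$ is a burst for $\{\gamma_p,\gamma'_p\}$, so $\gamma'_p$ can take the same transitions. It reaches a configuration of the type of $\gamma_i$ whose deadline is critical and exceeds $\tau_i$. That configuration is steady, which proves the claim.

The word $w[i+1,j]$ is a burst for the set of steady configurations. Run $\mathcal A^\circ$ on its letters, starting from all types of $P_i$. By the claim and Lemma A.1(2), every type reached occurs in one of $P_i,\dots,P_j$, and so is nonaccepting. Since $\rho_i$ is steady, the live type of $\rho_j$ is reached at the end.

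Now time the same letters as a burst $v$ for the whole of $P_i$. By Lemma A.1, the pair $(w[1,i]\,v,k)$ is pending. Lemma A.3 gives $j-i<K$. ∎

### C. Proof of Thm. IV.2

Let $(w,k)$ be pending. A closed interval of length $M$ is covered by $M+1$ half-open unit intervals. By Lemma IV.1 it therefore contains at most $B$ of the times $\tau_k,\dots,\tau_{|w|}$.

Call $j\in[k,|w|]$ *late* if $\tau_j-\tau_k>M$. At most $B$ indices are not late. If $j$ is late and $(s,x)\in P_j$ has $x\le M$, then its clock was last reset at an event after $k$, at a time in $[\tau_j-M,\tau_j]$. Hence $P_j$ contains at most $B$ distinct clock values that are at most $M$.

*(Deterministic case)* Identify configurations that have the same state and clock values above $M$. They behave identically on every word. At the first late index there are at most $n(B+1)$ classes of configurations. Each event acts on classes as a partial function. By Lemma A.2, the number of live classes decreases strictly every $r$ events. Since it stays positive, there are at most $rn(B+1)$ late indices. Thus
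$$\mathrm{buf}(\mathcal A)\le1+B+rn(B+1)=(rn+1)(B+1).$$

*(General case)* For a finite set $P$ of configurations, list its distinct clock values up to $M$ by increasing fractional part, breaking ties by integer part. For each value, record:

- the nonempty set of states that occur with it;
- its integer part;
- whether its fractional part equals that of the previous value, or equals $0$ in the case of the first value.

The *signature* of $P$ consists of this list of records and the set of states that occur with a value above $M$. It determines the set of types in $P$. There are $2(2^n-1)(M+1)$ possible records, so late indices have at most $2^n(2^{n+1}(M+1))^B$ signatures.

Equality of signatures is a bisimulation, as in [3]. To see this, regard the listed values and one extra value $0$ as a valuation of several clocks. Equal signatures give region-equivalent valuations. By [2], every delay on one side can be matched on the other so that they remain region-equivalent. The extra clock ensures that positive delays are matched by positive delays. Corresponding configurations then enable the same transitions, and the successor sets have equal signatures.

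Suppose that late indices $i<j$ have the same signature. We can then extend $w[1,j]$ by imitating $w[i+1,j]$ any number of times. Only signatures of $P_i,\dots,P_j$ occur along the extension, so the pair stays pending. This contradicts $\mathrm{buf}(\mathcal A)<\infty$. Hence late indices have distinct signatures, and the bound follows. ∎

### D. Proofs of Cor. IV.3 and Thm. IV.5

**Lemma A.4.** *Let $C$ be a nonempty prefix-closed set of timed words without the letter $\triangleright$, and let $\lambda$ be the supremum of their lengths. If $L(\mathcal A)=\{(\triangleright,d)\,v\mid d>0,\ v\notin C\}$, then $\mathrm{buf}(\mathcal A)=\lambda+2$.*

*Proof.* A pending pair $(w,k)$ has a letter $\triangleright$ at some position $i\le k$, and $w[i+1,|w|]\in C$. Its age is therefore at most $\lambda+1$. Conversely, $((\triangleright,1)\,v,1)$ is pending for each $v\in C$: no prefix matches, and a further $\triangleright$ completes a match. ∎

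*Proof of Cor. IV.3.* Let $C$ be the set of words with no accepted prefix. We may assume that it is nonempty. The pattern of Lemma A.4 is obtained from the given TA by adding a new initial state and $\top$. Its buffer size is finite by hypothesis, so Thm. IV.2 bounds $\lambda$. ∎

*Proof of Thm. IV.5.* The set $C_h$ is prefix-closed. After reading $\triangleright$, the automaton guesses a violation and moves to $\top$ once it has verified it.

Condition (C1) is checked with $O(h)$ states. For (C2), the automaton guesses an address bit and counts $h+1$ letters. Given (C1) and (C2), rows are delimited by the addresses consisting only of zeros or only of ones. Hence (C3) needs $O(1)$ states. So do (C4) and (C5), with the clock reset at a guessed data event. The behavior of these last detectors on words violating (C1) or (C2) is irrelevant, since such words are accepted anyway.

Put $E=2^{2^h}$. Writing the values $0,\dots,E-2$ in successive rows, with equally spaced events and one row per time unit, gives a word of $C_h$. Its length is at least $E$.

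Suppose that some word of $C_h$ has $E+1$ complete rows. Let $t_i$ be the time of the first data event of row $i$, so that $t_{i+1}=t_i+1$. For $i<E$, condition (C5) shows that translation by $1$ maps the data events of row $i$ to data events in $[t_{i+1},t_{i+2})$. These are the data events of row $i+1$.

Both rows have $2^h$ data events. The translation is therefore an order-preserving bijection, and it preserves addresses. By (C3) and (C5), row $i$ represents $i-1$ for all $i\le E$. All bits and carries of row $E$ are then $1$, contrary to (C3).

So the lengths in $C_h$ are bounded, and Lemma A.4 applies. ∎

### E. Proof of Thm. III.4

*(1)* Regard the automaton as a one-clock TA with $m=0$. Then $r=n$ and every word is a burst. Lemma A.3 with $|u|=k$ bounds all ages by $K$.

*(2)* For the NFA, apply Lemma A.4 to the words that satisfy (C1) and (C2) and do not contain the address $1^h$.

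The DFA has an initial state $s_0$, accepting states $u_0,\dots,u_h,\top$, and further states $p_1,\dots,p_h,q_1,\dots,q_h$. It has the following transitions whenever both states exist:
$$s_0\xrightarrow{\mathtt c}u_0,\qquad u_i\xrightarrow{\mathtt c}u_{i+1},\qquad u_0\xrightarrow{\triangleright}p_1,\qquad u_i\xrightarrow{\triangleright}q_i,$$
$$p_i\xrightarrow{\mathtt a}p_{i+1},\qquad q_i\xrightarrow{\mathtt a}q_i,\qquad q_1\xrightarrow{\mathtt b}p_1,\qquad q_{i+1}\xrightarrow{\mathtt b}q_i.$$
The state $p_h$ has no transition on $\mathtt b$. All remaining transitions from the states $p_i$ and $q_i$ lead to $\top$.

In a pending pair, a thread that is live at the end has read $\mathtt c^{l+1}\triangleright$ for some $l\le h$, with $\triangleright$ at or before $k$. After this $\triangleright$, the threads started on those letters $\mathtt c$ occupy $p_1,q_1,\dots,q_l$. They avoid $\top$ only by following $(\mathtt a^{h-1}\mathtt b)^{l+1}$, at the end of which they are all dead. So the age is at most $h(h+1)$. This age is attained by $\triangleright$ in $\mathtt c^{h+1}\triangleright(\mathtt a^{h-1}\mathtt b)^h\mathtt a^{h-1}$.

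*(3)* By (1), $\mathrm{buf}=\infty$ precisely when some pending pair has age $2^n+1$. Such a pair can be guessed letter by letter in polynomial space, storing a set of states and a counter.

For hardness, take complete DFAs $D_1,\dots,D_h$. Universality of their union is PSPACE-complete [6]. Let $D_0$ be a complete DFA that rejects every word, and add letters $\vdash_0,\dots,\vdash_h,\triangleright$.

A thread started on $\vdash_i$ reads $\vdash_{i+1}\cdots\vdash_h$ and then simulates $D_i$. All states used for this are accepting. On $\triangleright$ during the simulation, it moves to $\top$ if $D_i$ accepts. Otherwise it dies if $i>0$, and enters a nonaccepting state $\mathsf{wait}$ if $i=0$. This state loops on $\triangleright$ and moves to $\top$ on $\vdash_0$. There are no other transitions.

A pending pair needs a thread in $\mathsf{wait}$ after event $k$. That thread has read $\vdash_0\cdots\vdash_h v\triangleright$ for some $v$. Since the threads started on $\vdash_1,\dots,\vdash_h$ avoid $\top$, every $D_i$ rejects $v$. Conversely, for such a $v$, the first $\triangleright$ of $\vdash_0\cdots\vdash_h v\,\triangleright^t$ is pending for every $t\ge1$. So $\mathrm{buf}$ is $1$ if the union is universal, and $\infty$ otherwise. ∎

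### F. Proof of Thm. IV.6

*(Upper bound)* Consider timed words with one marked event. Let $L_\infty$ contain those in which the mark is covered. Let $L_N$ contain those in which it is covered by a match ending at most $N-1$ events after the mark.

Both languages are accepted by one-clock TAs. The automaton resets its clock at each event before a guessed match, and then simulates $\mathcal A$. For $L_N$ it also counts events after the mark.

By Prop. III.3, $\mathrm{buf}(\mathcal A)\le N$ precisely when $L_\infty\subseteq L_N$. Taking for $N$ the bound of Thm. IV.2 gives an elementary reduction to inclusion, and Fact II.1 applies. Testing the smaller values of $N$ computes $\mathrm{buf}(\mathcal A)$.

*(Lower bound)* Let $\mathcal B$ be a one-clock TA over $\Sigma$, with state set $S$, initial state $s_0$ and accepting set $F$. We construct a deterministic one-clock pattern over $\{\vdash,\triangleright\}\cup(\Sigma\times2^S)$.

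Its nonaccepting states are an initial state and $\mathsf{wait}$. Its accepting states are $\top$ and the sets $U\subseteq S$, each tagged *leader* or *follower*. Its transitions are as follows.

- A thread started on $\vdash$ becomes a leader with $U=\{s_0\}$. A thread started on $(a,Y)$ becomes a follower with $U=Y$. Both reset the clock, and it is never reset again.
- On $(a,Y)$, a thread with set $U$ considers the enabled $a$-transitions of $\mathcal B$ from $U$. It requires the targets of all resetting ones to lie in $Y$. It replaces $U$ by the set of targets of the others.
- On $\triangleright$, it requires $U\cap F=\emptyset$. A leader then enters $\mathsf{wait}$, and a follower dies.
- The state $\mathsf{wait}$ loops on $\triangleright$ and moves to $\top$ on $\vdash$.

The construction takes exponential time. Say that a thread with set $U$ and clock value $x$ *holds* the configurations $(s,x)$ with $s\in U$.

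Suppose that $\mathcal B$ rejects $v$. Annotate each event of $v$ with the set of states that runs of $\mathcal B$ enter at that event by a resetting transition. Call the result $\hat v$. By induction along $\vdash\hat v$, no thread reaches $\top$, and the threads together hold exactly the reachable configurations of $\mathcal B$. Hence the first $\triangleright$ of $\vdash\hat v\,\triangleright^t$ is pending for all $t\ge1$, and $\mathrm{buf}=\infty$.

Conversely, suppose that $(w,k)$ is pending. Some leader is in $\mathsf{wait}$ after event $k$. It has read $\vdash\hat v\,\triangleright$, where $\hat v$ is some annotation of a timed word $v$. No thread started in this factor reaches $\top$.

By induction along $v$, every reachable configuration of $\mathcal B$ is held by one of these threads. A nonresetting step is followed by the same thread, and the target of a resetting step is held by the newly started follower. The requirement at $\triangleright$ now shows that $\mathcal B$ rejects $v$.

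Thus $\mathrm{buf}$ is $1$ if $\mathcal B$ is universal, and $\infty$ otherwise. Fact II.1 gives hardness. ∎

### G. Proof of Thm. V.2

The *phase* of a time is its value modulo $1$. Let $(w,k)$ be pending, and take a thread $G_1$ started at or before $k$ that is live at the end of $w$. It is nonaccepting after event $k$. So it is a sentry, and it has read its $\triangleright$ at a position $k_0\le k$. All threads started up to $k_0$ meet their requirements throughout $w$.

*(The checkers certify a width)* By the first requirement of $G_1$, a word $\theta_0\cdots\theta_\ell\in R$ ends at $k_0$. Let $t_0,\dots,t_\ell$ be the times of its events. Let $p\ge2$ be the first positive index with $\theta_p\in\{\#,\triangleright\}$. We claim that
$$t_{i+p}=t_i+1\quad\text{and}\quad(\theta_i,\theta_{i+p})\in V'\qquad(0\le i\le\ell-p).$$

The checker started on $\theta_0=\#$ gives this for $i=0$. Suppose it holds for some $i<\ell-p$. The requirement $y=1$ of checker $i$ gives $t_{i+p+1}=t_{i+1}+1$. Checker $i+1$ then verifies the condition on $V'$. This proves the claim.

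The relation $V'$ never relates a tile to a separator, in either order. So the separators $\#$ and $\triangleright$ occur exactly at the multiples of $p$, and the rows form a valid rectangle. Hence $p-1\in W(\mathcal T)$. Moreover, all these separators have the same phase, and $[t_0,t_0+1)$ contains exactly $p$ events.

*(The sentries form a chain)* For a sentry $G_i$, let $\alpha_i$ and $\beta_i$ be the times of its first two events. While it runs, it forces events at the times $\alpha_i+1,\alpha_i+2,\dots$, and these are exactly the later times at which it sees $x=1$. The same holds for $\beta_i$ and $y$.

Start from $G_1$. Given $G_i$ with $\alpha_i<t_0$, the event at time $\alpha_i+1$ precedes $k_0$ and carries $\rangle$ or $\#$. If it carries $\rangle$, let $G_{i+1}$ be the sentry started on the $\langle$ just before it. Then $\alpha_i<\alpha_{i+1}<t_0$ and $\beta_{i+1}=\alpha_i+1$. If it carries $\#$, stop and put $s=i$.

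Thus $\alpha_s$ has the phase of event $k_0$. Each $\alpha_i$ has the phase of an event in $[t_0,t_0+1)$, so the $\alpha_i$ have at most $p$ distinct phases.

*(Upper bound on the age)* The sentry $G_1$ is live at the end of $w$, so it does not fire before the last event. It also requires $x\le1$. Hence events $k_0,\dots,|w|$ all lie in $[\tau_{k_0},\tau_{k_0}+1)$ and have distinct phases.

We show by induction that whenever $k_0+e\le|w|$, we have $e<s$ and event $k_0+e$ has the phase of $\alpha_{s-e}$. This holds for $e=0$. Suppose it holds for $e$, and that $k_0+e<|w|$. Since phases are distinct, $G_{s-e}$ fires at event $k_0+e$. Therefore $s-e>1$. The next event must have the phase of $\beta_{s-e}$, which is that of $\alpha_{s-e-1}$. This completes the induction.

There are thus at most $p$ events from $k_0$ onwards. So every pending pair has age at most $T+1$ for some $T\in W(\mathcal T)$.

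*(Lower bound on the age)* Let $z_1,\dots,z_h$ be the rows of a valid rectangle of width $T\ge2$, and put $p=T+1$. Give every event of the following word dwell time $1/p$:
$$(\langle\,\rangle\,\bullet^{p-3})^p\ \bullet\ \#z_1\cdots\#z_h\ \triangleright\ \bullet^{p-1}.$$

Every checker meets its requirements and has died once $\triangleright$ is read. Number the sentries $1,\dots,p$ in order of starting. For $i<p$, sentry $i$ first sees $x=1$ on the $\rangle$ of sentry $i+1$. Sentry $p$ first sees $x=1$ on the first $\#$.

Sentry $i$ fires $p-i$ events after $\triangleright$, and all requirements are met. At the end, sentry $1$ has just fired. It is live, since one more event with the wrong dwell time sends it to $\top$. So the position of $\triangleright$ is pending with age $T+1$. By Prop. III.3, this proves the formula for $\mathrm{buf}(\mathcal A_{\mathcal T})$.

*(Consequences)* Apply the formula to the tiling system of Fact II.2. The buffer is finite precisely when the Turing machine halts on finitely many inputs, which is a $\Sigma^0_2$-complete property.

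For membership in $\Sigma^0_2$, fix any TA and numbers $N$ and $\ell$. Consider the statement that some word $w$ of length $\ell$ has a position $k$ covered in $w$ but not in $w[1,\min(\ell,k+N-1)]$. Only finitely many sequences of transitions are involved, so this is a decidable sentence of linear real arithmetic. The buffer is finite precisely when, for some $N$, the sentence fails for every $\ell$.

Finally, consider machines that diverge on every nonempty input. Their patterns always have a finite buffer. A computable bound on it would bound the length of the halting computation on the empty input, if there is one. This would decide the halting problem. ∎
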